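# Retraining on a Revealed Output Gains at Most Two Nats under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate standardized residuals allow a conformal set to be updated in closed form when some outputs are revealed: one conditions a fitted Gaussian model instead of retraining it. For non-Gaussian noise, this update misses any nonlinear effect of the revealed values on the mean, and any effect on the covariance. We determine exactly how much can be lost when the noise is log-concave. Beyond the excess loss of the initial fit, ideal retraining improves the Gaussian log-likelihood of the entire hidden vector by at most two nats per revealed output. This holds in every dimension, even if the outputs are revealed adaptively, and the constant two is optimal. We derive two consequences for conformal prediction. Choosing a projection after seeing $r$ outputs costs an additional radius of order $\sqrt r$ in the worst case. With $k$ outputs, typical projections remain approximately valid conditionally on the revealed values when $r=o(k)$, and this range cannot be enlarged.

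## 1. Introduction

Conformal prediction turns a fitted model into predictive sets with finite-sample marginal coverage (Vovk et al., 2005). For a response $Y\in\mathbb R^k$, Braun et al. (2025) fit a mean $f(X)$ and a covariance $\Sigma(X)$ by Gaussian maximum likelihood, and use the Mahalanobis distance as a score. When part of $Y$ is revealed, they update the model with the Gaussian conditioning formulas. This avoids training a new model that takes the revealed outputs as features.

We ask what that new model would have gained. The answer could plausibly grow with $k$, because one revealed number can change every entry of the conditional mean and covariance. For Student noise it does grow linearly in $k$.

We show that for log-concave noise the gain is bounded independently of $k$, and we find the best bound. This class contains all affine images of Gaussian vectors, of independent exponential, Laplace or logistic variables, and of uniform distributions on convex bodies. In particular, it contains both synthetic noise models of Braun et al. (2025).

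**Summary of contributions.** In this paper we:

- Prove that the worst-case gain from retraining is exactly two nats per revealed output, allowing adaptive choices, early stopping and an inaccurate initial fit (Section 2).
- Find the order of the radius needed when the projection of interest depends on the revealed values (Section 3).
- Find how many outputs can be revealed while typical projections retain approximate conditional coverage (Section 4).

**Related work.** Hall and Li (1993) and Steinberger and Leeb (2018) show that conditional moments are nearly Gaussian given *most* low-dimensional projections, with $r=o(\log k)$ in the latter work. We use a different loss, and allow every choice of revealed directions.

For convex bodies, Eldan and Klartag (2014) relate covariance matrices to the deficit in the Brunn–Minkowski inequality, with dimension-dependent bounds. The slicing theorem (Klartag and Lehec, 2025), in its sharp entropy form (OpenAI, 2026), implies that retraining an exact fit on a fixed set of outputs gains at most $0.42\,k$ nats. Krieg et al. (2026) bound the error of $r$ adaptive measurements on a convex body of dimension $2r$. Our bound does not involve the number of hidden outputs.

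Our only non-classical input is a variance inequality from the preprint of Letwin (2026), stated in the appendix. Its thin-shell case is also proved by Chen and Klartag (2026). We combine it with the stochastic localization of Eldan (2013). The direct combination gives a divergent integral. The main new step, Lemma A.2, sharpens the inequality under partial strong log-concavity. The integral then becomes the quantity that defines the MMSE dimension of Wu and Verdú (2011).

The proof of that lemma uses a Curie–Weiss reweighting, as in Ellis and Newman (1978). Our extremal example adjoins a coordinate that nearly equals a sum of independent terms, a device we recall from the suspension construction of Bizeul et al. (2026). Section 3 is an analogue of post-selection inference (Berk et al., 2013), and Section 4 uses the averaging over directions of Sudakov (1978).

**Background on conformal prediction.** We condition on the training data, so $f$ and $\Sigma$ are fixed functions. Given $n$ calibration scores, with $\alpha(n+1)\ge1$, let $\hat q_\alpha$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest. If the test score $S$ is exchangeable with them, then $\mathbb P(S\le\hat q_\alpha)\ge1-\alpha$.

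**Notation.** A random vector is *log-concave* if it has a log-concave density. It is *isotropic* if it has mean zero and identity covariance. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

## 2. Updating versus retraining

### 2.1 Method

A *protocol* reveals coordinates of $Y$ one at a time and stops after $\tau\le k-1$ of them. Each choice, including the decision to stop, may depend on $X$, on independent randomness, and on the values already seen. Let $\mathcal G_j$ be the information available after $j$ steps.

At step $j$, split $Y$ into its revealed and hidden parts $(Y^{\rm r},Y^{\rm h})$. The update of Braun et al. (2025) is

$$\tilde f=f^{\rm h}+\Sigma^{\rm hr}(\Sigma^{\rm rr})^{-1}(Y^{\rm r}-f^{\rm r}),\qquad \tilde\Sigma=\Sigma^{\rm hh}-\Sigma^{\rm hr}(\Sigma^{\rm rr})^{-1}\Sigma^{\rm rh}.$$

An ideally retrained model may use any $\mathcal G_j$-measurable mean and covariance. Its gain in the training objective is

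$$\mathcal E_j=\max_{m,\Gamma}\ \mathbb E\big[\log\mathcal N(Y^{\rm h}\mid m,\Gamma)-\log\mathcal N(Y^{\rm h}\mid\tilde f,\tilde\Sigma)\ \big|\ \mathcal G_j\big].$$

The maximum is attained at the true conditional moments. Let $V_j=\tilde\Sigma^{-1/2}(Y^{\rm h}-\tilde f)$ be the hidden standardized residual, and let $b_j$ and $A_j$ be its mean and covariance given $\mathcal G_j$. Then

$$\mathcal E_j=\tfrac12\big(\|b_j\|^2+\operatorname{tr}A_j-(k-j)-\log\det A_j\big)=\mathrm{KL}\big(\mathcal N(b_j,A_j)\,\|\,\mathcal N(0,I)\big).\tag{1}$$

We call $\Delta=\mathbb E\,\mathcal E_\tau$ the *retraining gain*. The quantity $\Delta_0=\mathbb E\,\mathcal E_0$ is the excess loss of the initial fit. It vanishes when $f$ and $\Sigma$ are the true moments of $Y$ given $X$.

### 2.2 Theoretical guarantees

All proofs are in the appendix.

**Theorem 2.1.** *Assume that $Y$ is log-concave given $X$. For every dimension $k$, every fit $(f,\Sigma)$ and every protocol,*

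$$\Delta\le\Delta_0+2\,\mathbb E\tau .$$

*This bound is optimal. For every integer $r\ge1$, every $\delta\ge0$ and every $\varepsilon>0$, there is a log-concave example with $r$ fixed revealed outputs, $\Delta_0=\delta$ and $\Delta>\delta+2r-\varepsilon$.*

The gain is a total over all hidden outputs, so an exact fit loses at most $2r/(k-r)$ nats per hidden output. Fixed choices already approach the bound, so adaptivity does not increase the worst case. The same proof applies when linear combinations of outputs are revealed.

The theorem rests on the following inequality.

**Proposition 2.2.** *For every log-concave vector $(T,Z)\in\mathbb R\times\mathbb R^N$,*

$$0\le\log\frac{\det\operatorname{Cov}\big((T,Z)\big)}{\operatorname{Var}T}-\mathbb E\log\det\operatorname{Cov}(Z\mid T)\le4 .$$

*The constant $4$ is the smallest that is valid for all $N$.*

The ratio is the determinant of the Schur complement. Thus, in geometric mean, the covariance ellipsoids of parallel sections of a convex body have at least $e^{-2}$ times the volume predicted by Gaussian conditioning. This compares the volumes themselves, without taking $N$-th roots.

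**Remark 2.3.** A one-dimensional log-concave variable has entropy at least half the logarithm of its variance. Iterating Proposition 2.2 therefore shows that an isotropic log-concave vector in $\mathbb R^k$ has entropy at least $-2k$. This is a form of the slicing theorem, which explains why the proof needs a deep input.

### 2.3 Beyond log-concave noise

Many heavy-tailed or multimodal responses are log-concave given a latent scale or regime. Retraining can then gain at most the value of knowing the latent variable, plus two nats per revealed output.

**Corollary 2.4.** *Assume that $Y$ is log-concave given $(X,U)$, where $U$ is unobserved. Let $\Delta_0^U$ be the excess loss of $(f,\Sigma)$ over the true moments given $(X,U)$. Then $\Delta\le\Delta_0^U+2\,\mathbb E\tau$.*

Some additional term is necessary. Take $Y=UG$, where $G$ is standard normal and $U>0$ is independent and non-constant, with $\mathbb EU^2=1$. For the exact fit $(0,I)$, we have $\Delta_0^U=-\frac k2\mathbb E\log U^2$. Revealing the first coordinate gives $\Delta=-\frac{k-1}2\,\mathbb E\log\mathbb E[U^2\mid Y_1]$, which grows linearly in $k$. Ellipticity alone therefore does not give a dimension-free bound.

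## 3. Projections chosen after the reveal

An investor who observes a few prices may use them to choose a portfolio of the remaining assets. The projection that needs a predictive set then depends on the revealed values. The guarantee of Braun et al. (2025) concerns a deterministic projection, so it does not cover this use.

**Method.** Fix $p\ge1$. When the protocol stops, it selects a $\mathcal G_\tau$-measurable matrix $M$ with $p$ linearly independent rows. Combining the scores for revealed and projected outputs gives

$$S=\big\|(M\tilde\Sigma M^\top)^{-1/2}M(Y^{\rm h}-\tilde f)\big\|.$$

Let $S^\star$ be the same score computed from the true conditional moments.

*Replay calibration* runs the whole protocol, including the choice of $M$, on each calibration pair. It is marginally valid by exchangeability, but it requires knowing the protocol. For an unknown choice of $M$, one can instead project the full hidden ellipsoid, whose radius is about $\sqrt{k-\tau}$. Under log-concavity, a radius independent of $k$ suffices.

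**Proposition 3.1.** *Assume that $Y$ is log-concave given $X$ and that $\mathbb E\tau\le r$. Put $K=2\Delta_0+4r$ and $D=\sqrt K+\sqrt8$. For every protocol and every selection rule,*

$$\mathbb E(S-S^\star)^2\le K,\qquad \mathbb P\big(S\le\sqrt p+D/\sqrt\alpha\big)\ge1-\alpha .$$

*The replay threshold satisfies $\mathbb E\hat q_\alpha\le\sqrt p+D\sqrt{2/\alpha}$.*

The order $\sqrt r$ is necessary. Moreover, it is not enough to calibrate with the test point's matrix held fixed.

**Proposition 3.2.** *For each $r$, there is an isotropic log-concave response in $\mathbb R^{2r}$, with an exact fit, $r$ fixed revealed outputs and a selection rule with $p=1$, such that*

$$S/\sqrt r\longrightarrow(\log2)/\sqrt2\quad\text{in probability as }r\to\infty .$$

*If all calibration scores use the matrix selected at the test point, coverage is at most $50/(\alpha r)$, whatever the calibration size.*

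## 4. Conditional coverage

A user who has seen $Y^{\rm r}$ wants coverage conditionally on those values as well as on $X$. Proposition 3.2 shows that some directions can be badly affected by the revealed values. We now show that most directions are not.

**Method.** Run any protocol for exactly $r\ge1$ steps. For a unit vector $\theta\in\mathbb R^{k-r}$, take $M=\theta^\top\tilde\Sigma^{-1/2}$, so that $S=|\langle\theta,V_r\rangle|$. Calibrate by replay. Draw $\theta$ once, uniformly and independently of everything else, and define

$$\mathrm{cover}=\mathbb P\big(S\le\hat q_\alpha\ \big|\ \mathcal G_r,\ \theta,\ \text{calibration data}\big).$$

**Proposition 4.1.** *If $Y$ is log-concave given $X$, then*

$$\mathbb E\big|\mathrm{cover}-(1-\alpha)\big|\le16\Big(\frac{2\Delta_0+4r}{k-r}\Big)^{1/3}+\frac1{\sqrt n}.$$

*Conversely, if $k,n\to\infty$ and $r/(k-r)\to\gamma\in(0,1]$, there are log-concave examples with $\Delta_0=0$ for which the left side stays bounded away from zero.*

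## 5. Conclusions

Under log-concave noise, replacing retraining by Gaussian conditioning costs at most two nats per revealed output, and this constant is exact. The bound also controls the price of choosing a projection after the reveal, and the conditional coverage of typical projections.

Our benchmark is the best retrained mean and covariance. A model of the full conditional density may gain more. We do not claim that the dependence on $\alpha$ in Proposition 3.1 or the exponent $1/3$ in Proposition 4.1 is optimal.

## Appendix: Proofs

We use the following classical facts (see Brascamp and Lieb, 1976). Log-concave vectors have moments of all orders. Log-concavity is preserved by marginalization, by convolution, and by conditioning on a linear form. A density on $\mathbb R$ equal to $e^{-sx^2/2}$ times a log-concave function has variance at most $1/s$.

**Theorem A.1** (Letwin, 2026, Theorem 1.2). *If $\xi$ is isotropic and log-concave and $J$ is symmetric, then $\operatorname{Var}(\xi^\top J\xi)\le8\|J\|_F^2$.*

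By whitening, a log-concave vector $V$ with mean $a$ and covariance $\Gamma$ satisfies

$$\operatorname{Var}\big((V-a)^\top J(V-a)\big)\le8\operatorname{tr}(J\Gamma J\Gamma).\tag{2}$$

For isotropic log-concave $\xi\in\mathbb R^d$, we also obtain

$$\mathbb E\big(\|\xi\|-\sqrt d\big)^2\le\frac{\operatorname{Var}\|\xi\|^2}{d}\le8,\qquad\text{hence}\qquad\mathbb E\|\xi\|\ge\sqrt d-\frac4{\sqrt d}.\tag{3}$$

### A.1 Curvature reduces third moments

**Lemma A.2.** *Let $W$ be isotropic with density $\rho$, and let $\theta$ be a unit vector. Suppose that $\rho(w)e^{s\langle\theta,w\rangle^2/2}$ is log-concave for some $s>0$. Then $s\le1$, and $H=\mathbb E[\langle\theta,W\rangle WW^\top]$ satisfies*

$$\|H\|_F^2\le8(1-s).$$

*Proof.* We use the spare curvature to couple many copies of $W$. This amplifies the effect of $H$ while preserving log-concavity.

Put $T=\langle\theta,W\rangle$. The density of $T$, and that of each of its exponential tilts, is $e^{-sx^2/2}$ times a log-concave function. All these laws have variance at most $1/s$. Hence $s\le1$, and $\mathbb Ee^{uT}\le e^{u^2/(2s)}$ for all real $u$.

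Take independent copies $W_1,\dots,W_m$ and set

$$\bar W=\frac1{\sqrt m}\sum_iW_i,\qquad\bar T=\langle\theta,\bar W\rangle,\qquad\bar Q=\frac1{\sqrt m}\sum_i\big(W_i^\top HW_i-\operatorname{tr}H\big).$$

Fix $0<\gamma<s$. Let $\mathbb P_m$ be the product law reweighted by $e^{\gamma\bar T^2/2}$ and normalized. It is log-concave, because $s\sum_i\langle\theta,W_i\rangle^2-\gamma\bar T^2$ is a nonnegative quadratic form by Cauchy–Schwarz.

*Limits under $\mathbb P_m$.* We have $\mathbb Ee^{u\bar T}\le e^{u^2/(2s)}$. Integrating over $u\sim\mathcal N(0,\gamma')$ gives

$$1\le\mathbb Ee^{\gamma'\bar T^2/2}\le(1-\gamma'/s)^{-1/2}\qquad(0<\gamma'<s).$$

The densities of $\mathbb P_m$ relative to the product laws are therefore bounded in $L^{1+\varepsilon}$ for some $\varepsilon>0$. Under the product laws, every moment of $(\bar W,\bar Q)$ is bounded in $m$. By the central limit theorem and uniform integrability, the moments of $(\bar W,\bar Q)$ under $\mathbb P_m$ converge to those of the reweighted Gaussian limit.

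Before reweighting, $\operatorname{Var}\bar T=1$ and $\operatorname{Cov}(\bar T,\bar Q)=\|H\|_F^2$. In the Gaussian limit, $\bar Q$ is thus $\|H\|_F^2\,\bar T$ plus an independent variable. Reweighting preserves this decomposition and changes the variance of $\bar T$ to $1/(1-\gamma)$. Consequently

$$\lim_m\operatorname{Var}_m\bar Q\ge\frac{\|H\|_F^4}{1-\gamma}.\tag{4}$$

Also, $C_m=\operatorname{Cov}_m\bar W$ is bounded, and $a_m=\mathbb E_mW_1=m^{-1/2}\mathbb E_m\bar W\to0$. By exchangeability and Hölder's inequality,

$$\mathbb E_mW_1W_1^\top=\mathbb E_m\Big[\frac1m\sum_iW_iW_i^\top\Big]\to I .$$

*Applying (2).* Let $\Pi=\mathbf 1\mathbf 1^\top/m$. By exchangeability, the covariance of $(W_1,\dots,W_m)$ under $\mathbb P_m$ has the form

$$\Gamma_m=(I_m-\Pi)\otimes B_m+\Pi\otimes C_m .$$

Its diagonal block $(1-1/m)B_m+C_m/m$ tends to $I$, so $B_m\to I$. For $J=m^{-1/2}I_m\otimes H$, it follows that

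$$\operatorname{tr}(J\Gamma_mJ\Gamma_m)=\frac{m-1}m\operatorname{tr}(HB_mHB_m)+\frac1m\operatorname{tr}(HC_mHC_m)\to\|H\|_F^2 .$$

The quadratic form in (2) equals $\bar Q-2a_m^\top H\bar W$ plus a constant, so it has the same limiting variance as $\bar Q$. Combining (2) and (4) gives $\|H\|_F^4/(1-\gamma)\le8\|H\|_F^2$. Let $\gamma\uparrow s$. ∎

### A.2 The inequalities in Proposition 2.2

The Schur complement is the error covariance of linear regression, so it dominates $\mathbb E\operatorname{Cov}(Z\mid T)$. Concavity of $\log\det$ gives the left inequality.

For the right inequality, we reveal $T$ gradually. Let $W=(T,Z)$ have density $\rho$, and observe $\eta_t=tT+B_t$, where $B$ is an independent Brownian motion. Given the observations up to time $t$, the density of $W$ is proportional to

$$\rho(w)\exp\big(\eta_tw_1-tw_1^2/2\big).$$

Write $\mathbb E_t$ for the corresponding expectation. Let $a_t$ and $\Gamma_t$ be the conditional mean and covariance of $W$, and put $v_t=(\Gamma_t)_{11}$. Define

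$$\xi_t=\Gamma_t^{-1/2}(W-a_t),\qquad\theta_t=\Gamma_t^{1/2}e_1/\sqrt{v_t},\qquad H_t=\mathbb E_t\big[\langle\theta_t,\xi_t\rangle\,\xi_t\xi_t^\top\big].$$

The vector $\theta_t$ has unit length, and $T-\mathbb E_tT=\sqrt{v_t}\,\langle\theta_t,\xi_t\rangle$. Lemma A.2 therefore applies to the conditional law of $\xi_t$ with $s=tv_t$. It gives

$$tv_t\le1,\qquad\|H_t\|_F^2\le8(1-tv_t).\tag{5}$$

The filtering equation (Fujisaki et al., 1972) states that $\beta_t=\eta_t-\int_0^t\mathbb E_uT\,du$ is a Brownian motion, and that $d\,\mathbb E_t\varphi(W)=\operatorname{Cov}_t(\varphi(W),T)\,d\beta_t$ for polynomials $\varphi$. Applied to first and second moments, it yields

$$da_t=\Gamma_te_1\,d\beta_t,\qquad d\Gamma_t=\sqrt{v_t}\,\Gamma_t^{1/2}H_t\Gamma_t^{1/2}\,d\beta_t-\Gamma_te_1e_1^\top\Gamma_t\,dt .$$

Put $h_t=\theta_t^\top H_t\theta_t$. The process $\Gamma_t$ is continuous and positive definite, so Itô's formula gives

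$$d\log\det\Gamma_t=\sqrt{v_t}\,\operatorname{tr}H_t\,d\beta_t-v_t\,dt-\tfrac12v_t\|H_t\|_F^2\,dt,$$

$$d\log v_t=\sqrt{v_t}\,h_t\,d\beta_t-v_t\,dt-\tfrac12v_th_t^2\,dt .$$

The stochastic integrals are martingales, since $H_t$ is bounded and $\mathbb Ev_t\le v_0$. Set $F_t=\log\det\Gamma_t-\log v_t$. Subtracting the two equations, discarding the nonnegative term in $h_t^2$ and using (5), we get

$$\mathbb EF_L\ge F_0-4\int_0^L\big(\mathbb Ev_t-t\,\mathbb Ev_t^2\big)\,dt .$$

Since $d\,\mathbb E_tT=v_t\,d\beta_t$, the Itô isometry gives $\mathbb Ev_t=v_0-\int_0^t\mathbb Ev_u^2\,du$. The integrand above is therefore the derivative of $t\,\mathbb Ev_t$. By (5),

$$\mathbb EF_L\ge F_0-4L\,\mathbb Ev_L\ge F_0-4 .$$

Let $C_L=\operatorname{Cov}_L(Z)$. It dominates the Schur complement whose log-determinant is $F_L$, so $\mathbb E\log\det C_L\ge F_0-4$.

Finally, $\eta_t/t\to T$, so the whole observation path generates $\sigma(T,B)$. By martingale convergence, $C_L\to\operatorname{Cov}(Z\mid T)$ almost surely and in $L^1$. Fatou's lemma, applied to the nonnegative variables $\operatorname{tr}C_L-\log\det C_L$, gives

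$$\mathbb E\log\det\operatorname{Cov}(Z\mid T)\ge F_0-4 .\qquad∎$$

### A.3 The upper bounds in Theorem 2.1 and Corollary 2.4

We may assume $\Delta_0<\infty$. Work conditionally on $\mathcal G_j$, on the event $j<\tau$. By induction on $j$, the vector $V_j$ is log-concave.

The next output reveals a known nonzero linear form in $V_j$. After a rotation, we may write $V_j=(T,Z)$ with $T$ revealed. Gaussian conditioning can be performed in stages, so $V_{j+1}$ equals $Z$ up to a known orthogonal map. Such maps leave (1) unchanged. By Proposition 2.2,

$$\begin{aligned}2\,\mathbb E\,\mathcal E_{j+1}&=\mathbb E\|Z\|^2-(k-j-1)-\mathbb E\log\det\operatorname{Cov}(Z\mid T)\\&\le\mathbb E\|Z\|^2-(k-j-1)-\log\det A_j+\log\operatorname{Var}T+4\\&=2\mathcal E_j-\big(\mathbb ET^2-1-\log\operatorname{Var}T\big)+4\\&\le2\mathcal E_j+4 .\end{aligned}$$

Removing the conditioning gives $\mathbb E\,\mathcal E_{(j+1)\wedge\tau}\le\mathbb E\,\mathcal E_{j\wedge\tau}+2\,\mathbb P(\tau>j)$. Summing over $j$ proves the bound.

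For Corollary 2.4, apply this bound with $(X,U)$ as the feature, keeping the same fit and protocol. Allowing the retrained model to use $U$ can only increase its expected gain. ∎

### A.4 Optimality in Theorem 2.1 and Proposition 2.2

Fix $\lambda>0$. Let $Z_1,\dots,Z_N$ be independent with density proportional to $e^{-z-\lambda z^2}$ on $(-1,\infty)$, and let $\sigma^2$ be their variance. Put $T=\|Z\|^2+E/\lambda$, where $E$ is an independent standard exponential variable. The density of $(T,Z)$ is proportional to

$$\exp\Big(-\lambda t-\sum_iz_i\Big)\quad\text{on the convex set}\quad\{t>\|z\|^2,\ \min_iz_i>-1\},$$

so it is log-concave. Take $Y=(T,Z)$ with no features, fit its moments exactly, and reveal $T$. Then $\mathbb E\|V_1\|^2=N$, and (1) gives

$$2\Delta=\log\det\tilde\Sigma-\mathbb E\log\det\operatorname{Cov}(Z\mid T).$$

This is the quantity bounded in Proposition 2.2.

By exchangeability, both matrices act as scalars on $\mathbb R\mathbf 1$ and on $\mathbf 1^\perp$. The direction $\mathbf 1$ contributes a nonnegative amount, by the argument for the left inequality in Section A.2. On $\mathbf 1^\perp$ the two eigenvalues are $\sigma^2$ and $\mathbb E[s_N^2\mid T]$, where $s_N^2$ is the unbiased sample variance of the $Z_i$. Put $R=\mathbb E[s_N^2\mid T]/\sigma^2-1$, which has mean zero. Then

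$$2\Delta\ge(N-1)\,\mathbb E\big[R-\log(1+R)\big].$$

For $a<1$, the inequality $\log x\le x-1$ at $x=(1+R)(1-a)$ gives

$$R-\log(1+R)\ge aR+a+\log(1-a).$$

Let $T_N$ be $T$ standardized. For a bounded continuous $g$ and large $N$, take $a=g(T_N)/\sqrt N$. This yields

$$2\Delta\ge\frac{N-1}N\,\mathbb E\Big[g(T_N)\sqrt N\Big(\frac{s_N^2}{\sigma^2}-1\Big)\Big]-\frac12\mathbb E\,g(T_N)^2+o(1).$$

As $N\to\infty$, the term $E/\lambda$ becomes negligible in $T_N$. The pair $\big(T_N,\sqrt N(s_N^2/\sigma^2-1)\big)$ is bounded in $L^2$, and converges in law to a centered Gaussian pair with cross-covariance

$$c_\lambda=\frac{\operatorname{Cov}\big(Z_1^2,(Z_1-\mathbb EZ_1)^2\big)}{\sigma^2\sqrt{\operatorname{Var}(Z_1^2)}}.$$

Hence $\liminf_N2\Delta\ge\mathbb E[c_\lambda Gg(G)-g(G)^2/2]$, where $G$ is standard normal. Letting $g$ run through truncations of $x\mapsto c_\lambda x$ gives $\liminf_N\Delta\ge c_\lambda^2/4$.

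As $\lambda\downarrow0$, the moments of $Z_1$ converge to those of $E-1$. Therefore $c_\lambda^2\to\operatorname{Var}\big((E-1)^2\big)=8$, and $\Delta$ can be made arbitrarily close to $2$.

Gains add over independent blocks, so $r$ copies give a gain arbitrarily close to $2r$. Finally, append an independent hidden $\mathcal N(\sqrt{2\delta},1)$ coordinate and fit it by $\mathcal N(0,1)$. This adds $\delta$ to both $\Delta_0$ and $\Delta$. ∎

### A.5 Proof of Proposition 3.1

We have $S=\|QV_\tau\|$, where $Q=(M\tilde\Sigma M^\top)^{-1/2}M\tilde\Sigma^{1/2}$ satisfies $QQ^\top=I_p$. Given $\mathcal G_\tau$, write $QV_\tau=b+A^{1/2}\xi$ with $\xi$ isotropic and log-concave. The Mahalanobis distance is affine invariant, so $S^\star=\|\xi\|$.

Using $(\sqrt x-1)^2\le x-1-\log x$, and then the data-processing inequality in (1), we obtain

$$\mathbb E\big[\|QV_\tau-\xi\|^2\mid\mathcal G_\tau\big]=\|b\|^2+\|A^{1/2}-I\|_F^2\le2\,\mathrm{KL}\big(\mathcal N(b,A)\,\|\,\mathcal N(0,I_p)\big)\le2\mathcal E_\tau .\tag{6}$$

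Theorem 2.1 now gives $\mathbb E(S-S^\star)^2\le K$. Together with (3), this yields $\mathbb E(S-\sqrt p)^2\le D^2$, and the coverage bound follows from Markov's inequality.

At least $\lfloor\alpha(n+1)\rfloor\ge\alpha n/2$ calibration scores $S_i$ are at least $\hat q_\alpha$. Thus, for every real $c$,

$$(\hat q_\alpha-c)_+^2\le\frac2{\alpha n}\sum_i(S_i-c)^2 .\tag{7}$$

Taking $c=\sqrt p$ and expectations proves the last claim. ∎

### A.6 Proof of Proposition 3.2

For independent standard exponential variables $E_i,E_i'$, with $1\le i\le r$, put

$$Y_i^{\rm r}=\frac{E_i-E_i'}{\sqrt2},\qquad Y_i^{\rm h}=\frac{E_i+E_i'-2}{\sqrt2}.$$

This vector is isotropic and log-concave, so the exact fit gives $\tilde f=0$ and $\tilde\Sigma=I$. The variables $L_i=|E_i-E_i'|$ and $L_i'=2\min(E_i,E_i')$ are standard exponential, and $L_i'$ is independent of $Y^{\rm r}$. Moreover,

$$Y_i^{\rm h}=\frac{L_i-1}{\sqrt2}+\frac{L_i'-1}{\sqrt2}.\tag{8}$$

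Select $M=r^{-1/2}(\omega_1,\dots,\omega_r)$, where $\omega_i=\operatorname{sign}(L_i-\log2)$. The variables $\omega_iY_i^{\rm h}$ are i.i.d. Their variance is at most $1$, and their mean is

$$\mathbb E|L_i-\log2|/\sqrt2=(\log2)/\sqrt2>0.49 .$$

This proves the limit. Chebyshev's inequality also gives $\mathbb P(S\le\sqrt r/4)\le18/r$.

With the test matrix held fixed, each calibration score has conditional second moment $1$. By (7) with $c=0$, we get $\mathbb P(\hat q_\alpha>\sqrt r/4)\le32/(\alpha r)$. Coverage is at most the sum of these two probabilities. ∎

### A.7 Proof of Proposition 4.1

*Upper bound.* Put $h=k-r$ and $K=2\Delta_0+4r$, and define $\xi$ as in (6) with $Q=I$. Given $(\mathcal G_r,\theta)$, let $d_V$ and $d_\xi$ be the Kolmogorov distances of $\langle\theta,V_r\rangle$ and $\langle\theta,\xi\rangle$ from the standard normal distribution function $\Phi$.

Condition on $\mathcal G_r$. Let $\xi'$ be an independent copy of $\xi$, and let $G,G'$ be independent standard normal vectors in $\mathbb R^h$. If $F_\theta$ is the distribution function of $\langle\theta,\xi\rangle$, the energy-distance identity reads

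$$\int(F_\theta-\Phi)^2=\mathbb E|\langle\theta,\xi-G\rangle|-\tfrac12\mathbb E|\langle\theta,\xi-\xi'\rangle|-\tfrac12\mathbb E|\langle\theta,G-G'\rangle|.$$

Averaging over $\theta$ replaces each $|\langle\theta,x\rangle|$ by $c_h\|x\|$, where $c_h\le h^{-1/2}$. We have $\mathbb E\|\xi-G\|\le\sqrt{2h}$, and (3) applies to $(\xi-\xi')/\sqrt2$ and $(G-G')/\sqrt2$. The average of the integral is therefore at most $4\sqrt2/h$.

Since $F_\theta$ is monotone and $\Phi'\le(2\pi)^{-1/2}$, the integral is at least $\sqrt{2\pi}\,d_\xi^3/3$. Hence $\mathbb Ed_\xi\le2h^{-1/3}$.

By (6) and Theorem 2.1, $\mathbb E\langle\theta,V_r-\xi\rangle^2\le K/h$. For $\varepsilon=(K/h)^{1/3}$, it follows that

$$\mathbb Ed_V\le\mathbb Ed_\xi+\varepsilon+\mathbb P\big(|\langle\theta,V_r-\xi\rangle|>\varepsilon\big)\le4(K/h)^{1/3}.$$

The distribution function of $S$ given $(\mathcal G_r,\theta)$ is uniformly within $2d_V$ of that of $|\mathcal N(0,1)|$. Its distribution function $\Psi_\theta$ given $\theta$ alone is uniformly within $2\,\mathbb E[d_V\mid\theta]$ of the same function. Therefore

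$$\mathbb E\big|\mathrm{cover}-\Psi_\theta(\hat q_\alpha)\big|\le16(K/h)^{1/3}.$$

Since $\Psi_\theta$ is continuous, $\Psi_\theta(\hat q_\alpha)$ is a uniform order statistic. Its mean is within $1/(n+1)$ of $1-\alpha$, and its standard deviation is at most $1/(2\sqrt{n+2})$. These two terms sum to at most $n^{-1/2}$.

*Converse.* Use the example of Section A.6 with $\min(r,h)$ pairs. Fill the remaining revealed or hidden coordinates with independent standard normal variables.

By (8), $V_r=b+\zeta$, where $b$ is determined by the revealed values and $\|b\|^2/h\to\gamma/2$ in probability. The vector $\zeta$ is independent of the revealed values. Its coordinates are independent and centered, with variance $1/2$ for the pairs and $1$ otherwise.

It follows that $\langle\theta,b\rangle$ converges in law to $\mu\sim\mathcal N(0,\gamma/2)$. Since $\max_i|\theta_i|\to0$ in probability, the Berry–Esseen theorem applies given $\theta$. It shows that the laws of $\langle\theta,\zeta\rangle$ and $\langle\theta,V_r\rangle$ approach $\mathcal N(0,1-\gamma/2)$ and $\mathcal N(0,1)$ respectively, in Kolmogorov distance and in probability.

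Thus $\hat q_\alpha\to z=\Phi^{-1}(1-\alpha/2)$ in probability, and $\mathrm{cover}$ converges in law to

$$\Phi\Big(\frac{z-\mu}{\sqrt{1-\gamma/2}}\Big)-\Phi\Big(\frac{-z-\mu}{\sqrt{1-\gamma/2}}\Big).$$

This bounded variable is not constant, so its mean absolute deviation from $1-\alpha$ is positive. ∎
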